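# Choosing relevant variables in Bayesian networks of bounded treewidth and cardinality takes quasi-polynomial time under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Abduction in a Bayesian network is easier if one knows which unobserved variables matter for the best explanation. We measure the relevance of a set of variables by its value of information, and study the choice of the $l$ most relevant, or least relevant, variables from a given set of candidates. Assuming the Exponential Time Hypothesis (ETH), neither problem has a polynomial-time approximation scheme, even in trees of depth three or hidden Markov models whose variables have a large constant number of values.

More precisely, fix the cardinality $d$ and the treewidth $w$, with $d^w$ sufficiently large. Under ETH, time $2^{(\log n)^{\Omega(d^w)}}$ is needed to tell whether some $l$ candidates almost determine a binary explanation, or whether even a prescribed constant multiple of $l$ candidates reveal almost nothing. A randomized algorithm attains any fixed additive error in time $2^{(\log n)^{O(d^w)}}$, so the exponent is optimal up to a constant factor under the randomized ETH.

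## 1 Introduction

Bayesian abduction asks for the most probable values of some explanation variables, given evidence. The remaining variables, called intermediate, are summed out. This is the Partial MAP problem, which is hard even in polytrees [20].

Kwisthout [14] argued that most intermediate variables hardly affect the outcome, and proposed to vote over a few samples of their values. He closed by suggesting a hybrid, in which relevant variables are summed out and irrelevant ones are sampled, and by asking which variables are the relevant ones. The hybrid was developed in [15], with the partition given as input. Later work defines relevance by whether an observation could change the explanation [16], and searches for relevant sets exhaustively or heuristically [23]. Related notions are the same-decision probability [4] and classifier trimming [5].

We study how hard it is to choose such a set *approximately*, in networks where inference itself is easy. The score of a set is the probability that the best explanation is correct once the set has been observed. One difficulty is that variables cannot be scored separately.

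**Example 1.1.** *Let the explanation $M$ and a variable $K$ be independent uniform signs. Neither $K$ nor the product $KM$ says anything about $M$. Together they determine it.*

Maximizing our score is a basic case of non-myopic value of information. Krause and Guestrin [13] gave an exact algorithm for choosing among the variables of a Markov chain. They also proved that evaluation is #P-hard in naive Bayes models, and that optimization is $\mathsf{NP}^{\mathsf{PP}}$-hard in polytrees. These hardness results do not exclude a fixed additive error for scores in $[0,1]$.

Approximation algorithms are known in several related settings:

- Greedy selection approximates information gain when the candidates are conditionally independent given the target [12].
- Dynamic programming approximates certain other objectives in trees [21].
- Gaussian models of bounded treewidth have an approximation scheme that is polynomial in the input size, the accuracy and the condition number [19].

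One might therefore expect a polynomial-time scheme in discrete trees with few values per variable. We show that there is none unless ETH fails. The reason is that a variable with few values can compare large numbers by means of rare coincidences.

**Example 1.2.** *A machine has three equally likely modes, and alarms $u_a$ and $v_b$ for $0\le a,b<q$. Given the mode, alarms fire independently. In the first mode each fires with a tiny probability $p$. In the second, $u_a$ and $v_b$ fire with probabilities $pB^{a}$ and $pB^{-b}$, where $B$ is large. In the third, the exponents change sign. The probability that both $u_a$ and $v_b$ fire is proportional to*
$$1+B^{a-b}+B^{b-a}.$$
*Given this coincidence, the first mode has probability $1/3$ if $a=b$, and less than $1/B$ otherwise.*

A network of size $n$ can repeat this experiment often enough to allow $q$ to be nearly logarithmic in $n$. With $2c+1$ modes it can compare strings of $c$ such digits. We use this to make a tree behave like an arbitrary bounded-degree constraint graph on $(\log n)^{\Omega(c)}$ vertices.

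Our main results, Theorems 3.3 and 4.1, are lower bounds of $2^{(\log n)^{\Omega(d^w)}}$ under ETH, for all fixed cardinalities $d$ and treewidths $w$ with $d^w$ large enough. They hold for distinguishing almost full information from almost none, even if the size constraint may be violated by a constant factor. The constants in the bounds depend on this factor and on the gap.

After the preliminaries in Section 2, we treat the most relevant variables in Section 3 and the least relevant ones in Section 4. Section 5 gives an algorithm which shows that the exponent has the right order. Section 6 concludes.

## 2 Preliminaries

A Bayesian network consists of a directed acyclic graph on discrete variables, with a rational conditional probability table for each variable. Its *cardinality* is the largest number of values of a variable. Its *treewidth* is that of its moral graph. For bounded treewidth, posterior probabilities can be computed and posterior samples drawn in polynomial time [17].

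Bold letters denote sets of variables and their joint value assignments. We write $n$ for the input length, $d\ge2$ and $w\ge1$ for bounds on cardinality and treewidth, and
$$D=d^w.$$
Logarithms are binary. By a *hidden Markov model* we mean a directed chain, with tables that may depend on the position, in which each variable has at most one additional child, a leaf.

The variables are partitioned into evidence $\mathbf E$, with an observed value $\mathbf e$ of positive probability, an explanation set $\mathbf M$, and intermediate variables $\mathbf I$. The *accuracy* of $\mathbf R\subseteq\mathbf I$ is
$$\operatorname{acc}(\mathbf R)=\sum_{\mathbf r}\Pr(\mathbf r\mid\mathbf e)\max_{\mathbf m}\Pr(\mathbf m\mid\mathbf r,\mathbf e).$$
This is the success probability of the best rule for guessing $\mathbf M$ from $\mathbf R$.

The *relevance* of $\mathbf R$ is $\operatorname{acc}(\mathbf R)-\operatorname{acc}(\emptyset)$. It is the expected loss from keeping a Partial MAP explanation after $\mathbf R$ has been observed. It vanishes exactly when that explanation remains optimal for every possible value of $\mathbf R$. As in [16], the input specifies which intermediate variables may be chosen.

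**MOST RELEVANT VARIABLES**
**Instance:** A Bayesian network with $\mathbf E,\mathbf e,\mathbf M,\mathbf I$ as above; a set of candidates $\mathbf P\subseteq\mathbf I$; an integer $0\le l\le|\mathbf P|$.
**Output:** A set of $l$ candidates of maximum accuracy.

**LEAST RELEVANT VARIABLES**
**Instance:** The same.
**Output:** A set of $l$ candidates of minimum accuracy.

ETH [10] implies that 3SAT on $s$ variables cannot be decided in time $2^{o(s)}$. Our reductions are deterministic. The lower bounds therefore also apply to bounded-error randomized algorithms, if ETH is assumed for such algorithms.

A *constraint graph* is a simple graph $G=(U,F)$ with an alphabet $\Sigma$. Each edge $f=(u,v)$ is oriented from its *tail* $u$ to its *head* $v$, and carries a map $\pi_f:\Sigma\to\Sigma$. A labelling $\ell:U\to\Sigma$ *satisfies* $f$ if $\pi_f(\ell(u))=\ell(v)$. We use the hardness of LABEL COVER, which follows from the PCP theorem [2] and parallel repetition [22].

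**Fact 2.1.** *For every $\delta>0$ there are a constant $\Delta$, a finite alphabet $\Sigma$, and a polynomial-time reduction from 3SAT to $\Delta$-regular constraint graphs over $\Sigma$ with the following property. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than $\delta|F|$ edges.*

Starting from Feige's 3SAT-5 [7], parallel repetition gives a bipartite graph with constant left degree $\Delta_1$ and constant right degree $\Delta_2$. To make it regular, take $\Delta_1$ copies of each left vertex and $\Delta_2$ copies of each right vertex, and join all copies of adjacent vertices. This preserves the optimal fraction of satisfied edges.

## 3 Most Relevant Variables

We first build a network in which accuracy is governed by the number of edges that the chosen variables cover in a given constraint graph. The lower bound then follows from Fact 2.1.

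### 3.1 A Network of Coincidences

Let $G=(U,F)$ be a constraint graph with $r$ vertices and maximum degree at most $\Delta$. Put $\chi=2\Delta^2$. Let $c$ and $N$ be positive integers, with
$$3\chi(2c+1)\le r. \tag{1}$$
Define
$$q=\lceil r^{1/c}\rceil\ge2,\qquad B=r^4,\qquad p=B^{-q},\qquad \theta=\frac{p^2}{\chi(2c+1)^2}.$$

Colour the edges with $\chi$ colours so that two edges of the same colour neither share a vertex nor are joined by an edge. Greedy colouring succeeds, since each edge conflicts with fewer than $2\Delta^2$ others. Within each colour, give the edges distinct codes
$$g(f)=(g_1(f),\dots,g_c(f))\in\{0,\dots,q-1\}^c.$$

There is no evidence. The explanation set consists of one uniform sign $M\in\{-1,1\}$. Given $M$, the network has $N$ independent and identically distributed *blocks*.

Block $t$ has a hidden variable $H_t=(J_t,A_t,K_t,S_t)$ with the following components.

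- The *colour* $J_t$ is uniform among the $\chi$ colours.
- The *mode* $A_t$ is uniform among $2c+1$ values: $0$, and the pairs $(i,\sigma)$ with $1\le i\le c$ and $\sigma=\pm1$.
- The *keys* $K_t=(K_{t,x})_{x\in\Sigma}$ are independent uniform signs.
- The *signal* $S_t$ equals $M$ if $A_t=0$, and is a fresh uniform sign otherwise.

Colour, mode and keys are independent of each other and of $M$.

Given $H_t$, the vertices of $G$ *fire* independently. A vertex on no edge of colour $J_t$ never fires. The ends of an edge $f$ of colour $J_t$ fire with the following probabilities.

| | mode $0$ | mode $(i,\sigma)$ |
|---|---|---|
| tail of $f$ | $p$ | $pB^{\sigma g_i(f)}$ |
| head of $f$ | $p$ | $pB^{-\sigma g_i(f)}$ |

All these probabilities are at most $1/B$. In every mode, both ends of $f$ fire with probability exactly $p^2$.

The candidates are binary variables $X_{t,v,x}$, one for each block $t$, vertex $v$ and label $x$. We set $X_{t,v,x}=1$ exactly when $v$ fires in block $t$ and, for the edge $f$ of colour $J_t$ at $v$, either

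- $v$ is the tail of $f$ and $K_{t,\pi_f(x)}=1$, or
- $v$ is the head of $f$ and $K_{t,x}S_t=1$.

With $Y_{t,v}=(X_{t,v,x})_{x\in\Sigma}$, this is a tree-shaped network of depth three:
$$M\longrightarrow H_t\longrightarrow Y_{t,v}\longrightarrow X_{t,v,x}.$$

For a set $\mathbf R$ of candidates, let $R_{t,v}=\{x:X_{t,v,x}\in\mathbf R\}$. An edge $f=(u,v)$ is *covered in block $t$* if $\pi_f(R_{t,u})\cap R_{t,v}\ne\emptyset$. Let $\operatorname{cov}(\mathbf R)$ be the number of such pairs $(t,f)$.

**Lemma 3.1.** *Every set $\mathbf R$ of candidates satisfies*
$$1-\frac{12}{\theta\operatorname{cov}(\mathbf R)}\ \le\ \operatorname{acc}(\mathbf R)\ \le\ \frac12+\frac12\sqrt{\theta\Big(2\operatorname{cov}(\mathbf R)+\frac Nr\Big)},$$
*where the lower bound is void if $\operatorname{cov}(\mathbf R)=0$.*

*Proof. Lower bound.* For each covered pair $(t,f)$ with $f=(u,v)$, fix $x\in R_{t,u}$ such that $\pi_f(x)\in R_{t,v}$. Put
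$$T_{t,f}=X_{t,u,x}\,X_{t,v,\pi_f(x)}.$$
The sum $T$ of these variables can be computed from $\mathbf R$.

By the choice of colouring, $u$ and $v$ can both fire only if $J_t$ is the colour of $f$. They then do so with probability $p^2$, whatever the mode. When they do, $T_{t,f}=1$ if and only if $K_{t,\pi_f(x)}=S_t=1$. Hence, with $\mu=p^2/(4\chi)$,
$$\mathbb E[T_{t,f}\mid M]=\mu\Big(1+\frac{M}{2c+1}\Big).$$

For $f\ne f'$, the product $T_{t,f}T_{t,f'}$ vanishes unless both edges have colour $J_t$ and all four ends fire. Its conditional expectation is thus zero for edges of different colours, and at most $p^4/\chi=4\mu p^2$ otherwise. Each colour has fewer than $r$ edges, and the blocks are independent given $M$. Therefore
$$\operatorname{Var}(T\mid M)\le(2\mu+4r\mu p^2)\operatorname{cov}(\mathbf R)\le3\mu\operatorname{cov}(\mathbf R).$$
Guess $M=1$ if and only if $T>\mu\operatorname{cov}(\mathbf R)$. By Chebyshev's inequality, the error probability is at most
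$$\frac{3(2c+1)^2}{\mu\operatorname{cov}(\mathbf R)}=\frac{12}{\theta\operatorname{cov}(\mathbf R)}.$$

*Upper bound.* Let $W_t$ be the set of vertices that fire in block $t$. Each of them is the tail or the head of a unique edge of colour $J_t$. Call the block *closed* if

- $W_t$ contains only tails (or is empty), or
- $W_t$ contains only heads, or
- $W_t$ consists of the two ends of an edge that is not covered in block $t$.

Otherwise call it *open*.

In a closed block, no key is used both by a chosen candidate at a firing tail and by a chosen candidate at a firing head. Multiplying the keys used at heads by $S_t$ preserves the uniform distribution of the keys. Thus, given $(J_t,W_t)$, the distribution of the chosen candidates in a closed block does not depend on $S_t$.

Now reveal $(J_t,W_t)$ for every block, and $S_t$ for every open block. From these data and fresh keys one can generate values for $\mathbf R$ that have the correct joint distribution with $M$. So $\operatorname{acc}(\mathbf R)$ is at most the success probability of the best guess from the revealed data.

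The pairs $(J_t,W_t)$ are jointly independent of $M$. Condition on all of them, and put
$$\rho_t=\Pr(A_t=0\mid J_t,W_t).$$
Given $M$, the revealed signals are independent signs with means $\rho_tM$. The Hellinger affinity of their distributions under $M=1$ and $M=-1$ is $\prod_{t\text{ open}}\sqrt{1-\rho_t^2}$. Their total variation distance is therefore at most
$$\Big(1-\prod_{t\text{ open}}(1-\rho_t^2)\Big)^{1/2}\le\Big(\sum_{t\text{ open}}\rho_t^2\Big)^{1/2}.$$
Jensen's inequality now gives
$$\operatorname{acc}(\mathbf R)\le\frac12+\frac12\Big(\sum_t\mathbb E\big[\rho_t^2\,\mathbf 1_{t\text{ open}}\big]\Big)^{1/2}. \tag{2}$$

Fix $t$. An outcome $(j,W)$ that makes the block open contributes
$$\frac{\Pr(J_t=j,\ W_t=W,\ A_t=0)^2}{\Pr(J_t=j,\ W_t=W)} \tag{3}$$
to the expectation. Each pair of a colour and a mode has probability $\nu=1/(\chi(2c+1))$, and $\nu p^2=(2c+1)\theta$. Given any colour and mode, the probability that no vertex outside $W$ fires is at least $1-r/B\ge1/2$. There are three cases.

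1. *$W$ consists of the ends of a covered edge of colour $j$.* The numerator of (3) is at most $(\nu p^2)^2$. The denominator is at least $(2c+1)\nu p^2/2$. The contribution is at most $2\theta$.

2. *$W$ consists of the tail of $f$ and the head of $f'$, for distinct edges $f,f'$ of colour $j$.* Their codes differ, so some mode $(i,\sigma)$ has $\sigma(g_i(f)-g_i(f'))\ge1$. This mode alone makes the denominator at least $\nu p^2B/2$. The contribution is at most $2\nu p^2/B$, and there are at most $\chi r^2$ such outcomes.

3. *$|W|\ge3$.* Expression (3) is at most $\Pr(J_t=j,W_t=W,A_t=0)$. By a union bound over triples of vertices, all these outcomes together contribute at most $\chi\nu r^3p^3$.

Using $B=r^4$, $p\le r^{-8}$ and (1), the last two cases contribute at most
$$\chi\nu p^2(2r^{-2}+r^{-5})\le\frac{3\chi(2c+1)\theta}{r^2}\le\frac\theta r.$$
Summing over the blocks and substituting in (2) completes the proof. $\square$

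The number of values of $H_t$ is linear in $c$ and does not depend on $r$. This lets us fit the construction into any sufficiently large value of $d^w$.

**Lemma 3.2.** *For fixed $\Delta$ and $\Sigma$ there is $\beta>0$ such that, if $c\le\beta D$, the joint distribution of $M$ and the candidates is realized by a network of cardinality at most $d$ and treewidth at most $w$. For $w=1$ one may take a tree of depth three or a hidden Markov model. If $N=O(1/\theta)$, the network can be constructed in time $D^{O(1)}r^{O(q)}$.*

*Proof.* Put $b=|\Sigma|$. The variable $H_t$ has $\chi(2c+1)2^{b+1}$ values. Choose $\beta$ so that this is at most $D/2^{(b+1)^2}$ whenever $1\le c\le\beta D$.

Suppose $d\ge2^b$, which is always the case if $w=1$. Encode $H_t$ by $w$ variables with $d$ values, each having $M$ and the earlier ones as parents. Make these the parents of every $Y_{t,v}$. The bags $\{M,H_t\}$, $\{H_t,Y_{t,v}\}$ and $\{Y_{t,v},X_{t,v,x}\}$ form a tree decomposition of width $w$.

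If $d<2^b$, then $d^{w-b}\ge D/2^{b^2}$, so $w-b$ variables suffice to encode $H_t$. Omit $Y_{t,v}$ and generate its $b$ coordinates in turn, each from $H_t$ and the earlier coordinates. Every bag then has at most $w$ variables.

For a hidden Markov model, list the candidates in lexicographic order of $(t,v,x)$. Start the chain with $M$, and let its state at $X_{t,v,x}$ be $(M,H_t,Y_{t,v})$. These states form a Markov chain. Each has at most $D=d$ values and determines its candidate.

Finally, $1/\theta=r^{O(q)}$, and each table entry can be computed in time polynomial in $D$ and $q\log r$. $\square$

### 3.2 Computational Complexity

As in other quasi-polynomial lower bounds, such as [1], our reduction has subexponential size. To pass from sets of labels to a single labelling we use the usual rounding argument for MIN-REP [11].

**Theorem 3.3.** *For every $0<\eta<1/4$ and $C\ge1$ there are $\alpha>0$ and $D_0$ such that the following holds for all fixed $d,w$ with $D=d^w\ge D_0$. Assuming ETH, no algorithm running in time $2^{O((\log n)^{\alpha D})}$ can distinguish, on networks of cardinality at most $d$ and treewidth at most $w$, between these cases:*

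1. *some set of $l$ candidates has accuracy at least $1-\eta$;*
2. *every set of at most $Cl$ candidates has accuracy at most $\frac12+\eta$.*

*This holds with no evidence, one uniform binary explanation variable, and binary candidates. For $w=1$ it holds both for trees of depth three and for hidden Markov models.*

*Proof.* Put $h=\lceil52C/\eta^3\rceil$ and $\delta=\eta^3/(26h^2)$. Apply Fact 2.1 to a 3SAT formula on $s$ variables. It yields a $\Delta$-regular constraint graph with $r\le s^\gamma$ vertices, where $\gamma$ depends only on $\delta$.

Take $\beta$ from Lemma 3.2, and set $c=\lfloor\beta D\rfloor$. Choose $D_0$ so that $D\ge D_0$ implies $c\ge\beta D/2$ and $c\ge4\gamma$. We may assume that $r$ exceeds any required constant, since smaller instances can be solved by enumeration. In particular, (1) holds. Build the network with
$$N=\Big\lceil\frac{12}{\eta\theta|F|}\Big\rceil,\qquad l=Nr.$$
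Since $\theta|F|\le1$, we have $12/\eta\le\theta N|F|\le13/\eta$.

Suppose a labelling $\ell$ satisfies every edge. The $l$ candidates $X_{t,v,\ell(v)}$ cover every edge in every block. By Lemma 3.1 their accuracy is at least $1-\eta$.

Suppose instead that no labelling satisfies more than $\delta|F|$ edges, and let $|\mathbf R|\le Cl$. Call $(t,v)$ *heavy* if $|R_{t,v}|>h$. There are at most $CNr/h$ heavy pairs. Hence at most $CNr\Delta/h=2CN|F|/h$ pairs $(t,f)$ have a heavy end.

In a fixed block $t$, label each vertex $v$ independently with a uniform element of $R_{t,v}$, or arbitrarily if this set is empty. A covered edge without a heavy end is satisfied with probability at least $h^{-2}$. There are therefore at most $h^2\delta|F|$ such edges in the block. It follows that
$$\operatorname{cov}(\mathbf R)\le N|F|\Big(\frac{2C}h+h^2\delta\Big).$$
For large $r$ we obtain
$$\theta\Big(2\operatorname{cov}(\mathbf R)+\frac Nr\Big)\le\frac{13}\eta\Big(\frac{4C}h+2h^2\delta+\frac1r\Big)\le3\eta^2.$$
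By Lemma 3.1, $\operatorname{acc}(\mathbf R)\le\frac12+\eta$.

It remains to bound the time. The construction takes time $2^{O(r^{1/c}\log r)}$. For large $r$ this is at most $2^{r^{2/c}}\le2^{\sqrt s}$, and in particular $\log n\le r^{2/c}$. With $\alpha=\beta/(8\gamma)$,
$$(\log n)^{\alpha D}\le r^{2\alpha D/c}\le r^{1/(2\gamma)}\le\sqrt s.$$
An algorithm as in the statement would thus decide 3SAT in time $2^{O(\sqrt s)}$, contradicting ETH. $\square$

The same bound applies to *finding* a set. Suppose that in case 1 an algorithm always returns at most $Cl$ candidates with accuracy above $\frac12+\eta$. We can evaluate the upper bound of Lemma 3.1 on its output. This bound exceeds $\frac12+\eta$ in case 1, and the proof shows that it does not in case 2.

Since $\operatorname{acc}(\emptyset)=\frac12$, any prescribed constant approximation ratio for relevance is excluded once $D$ is large enough. So is any prescribed additive error below $\frac12$.

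## 4 Least Relevant Variables

For the hybrid method of [14, 15], one wants many variables whose values can be sampled with little effect on the explanation. In our network, a set of candidates has little effect if it covers no edge. Choosing such a set is an independent set problem.

**Theorem 4.1.** *Theorem 3.3 remains true, with the same quantifiers and restrictions, if its two cases are replaced by:*

1. *some set of $l$ candidates has accuracy at most $\frac12+\eta$;*
2. *every set of at least $l/C$ candidates has accuracy at least $1-\eta$.*

*Proof.* Apply Fact 2.1 with $\delta=1/(2C)$. Let $F_0$, $\Sigma_0$ and $\Delta_0$ be the resulting edge set, alphabet and degree.

Form the conflict graph $G$ of Feige et al. [8]. Its vertices are the pairs $(f,x)\in F_0\times\Sigma_0$. For $f=(u,v)$, such a pair stands for the partial labelling $u\mapsto x$, $v\mapsto\pi_f(x)$. Two pairs are adjacent if they give different labels to some vertex.

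The graph $G$ has $r=|F_0||\Sigma_0|$ vertices and maximum degree at most $2\Delta_0|\Sigma_0|$. Its independence number is the largest number of edges that one labelling satisfies. This is $|F_0|$ if the formula is satisfiable, and at most $\delta|F_0|$ otherwise.

Orient $G$ arbitrarily and regard it as a constraint graph with a one-letter alphabet. An edge is then covered exactly when both its ends are chosen. Build the network for $G$, with $c$ chosen as before and
$$N=\Big\lceil\frac{12}{\eta\theta}\Big\rceil,\qquad l=N|F_0|.$$

If the formula is satisfiable, choose an independent set of size $|F_0|$ in every block. Then $\operatorname{cov}(\mathbf R)=0$, and for large $r$ Lemma 3.1 gives
$$\operatorname{acc}(\mathbf R)\le\frac12+\frac12\sqrt{\frac{13}{\eta r}}\le\frac12+\eta.$$

Otherwise, any $j$ vertices of $G$ span at least $j-\delta|F_0|$ edges, because deleting one end of each spanned edge leaves an independent set. If $|\mathbf R|\ge l/C$ and $|F_0|\ge2C$, then
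$$\operatorname{cov}(\mathbf R)\ge|\mathbf R|-N\delta|F_0|\ge\frac{N|F_0|}{2C}\ge N.$$
Lemma 3.1 gives $\operatorname{acc}(\mathbf R)\ge1-\eta$. The time analysis is that of Theorem 3.3. $\square$

If the cardinality may grow slowly, both reductions become polynomial.

**Corollary 4.2.** *For fixed $\eta$ and $C$, the gap problems of Theorems 3.3 and 4.1 are NP-hard in each of the following classes:*

- *trees of depth three with cardinality $O(\log n)$;*
- *hidden Markov models with cardinality $O(\log n)$;*
- *binary networks with treewidth at most $\log\log n+O(1)$.*

*Proof.* Use $c=\lceil\log r\rceil$, so that $q=2$. Condition (1) holds for large $r$, and the analysis of the two cases is unchanged. Apply Lemma 3.2 with $w=1$ and $d=\lceil c/\beta\rceil$, or with $d=2$ and $w=\lceil\log(c/\beta)\rceil$. The construction takes polynomial time, and $n\ge r$. $\square$

These results do not depend much on how relevance is measured. For a uniform sign $M$, accuracy at most $\frac12+\eta$ implies that the mutual information between $M$ and $\mathbf R$ is at most $2\eta$ bits. Accuracy at least $1-\eta$ implies, by Fano's inequality, that it is at least one bit minus the binary entropy of $\eta$. The lower bounds therefore also hold for information gain about a single target variable.

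## 5 A Randomized Algorithm

We now show that the exponent $\Omega(D)$ has the right order, even when the explanation set is arbitrarily large. The algorithm is a dynamic program that retains one partial solution for each vector of approximate moments. This general method is familiar from work on sums of independent variables [6, 18]. Taking moments separately on small cells resembles the local moment matching of [9].

Fix $d$, $w$ and an error $\varepsilon>0$. Constants in this section may depend on all three. All probabilities are conditioned on $\mathbf e$.

### 5.1 Votes and Signatures

Compute a rooted tree decomposition in which all bags have $w+1$ variables and adjacent bags share $w$ variables [3]. We turn it into a rooted tree whose nodes $t$ carry *states* $Z_t$ with at most $D$ values.

For each bag, create a node whose state is the assignment to the variables shared with the parent bag. The state of the root is constant. Give this node two kinds of children:

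- one leaf for each variable of the bag that is not in the parent bag, with that variable as its state;
- one node for each distinct intersection of the bag with a child bag, with the assignment to that intersection as its state.

Join each child of the second kind to the nodes of the corresponding child bags by a binary tree of nodes that copy its state.

The resulting tree has $O(n)$ nodes, each with at most $2w+2$ children. Each variable has exactly one leaf. A variable is *inside* $t$ if its leaf lies in the subtree of $t$, and *outside* $t$ otherwise. By the separation property of tree decompositions, the inside and outside variables are independent given $Z_t$. We discard values of $Z_t$ that have probability zero.

Next we replace the maximum in the definition of accuracy by a vote, in the spirit of [14]. Let $k=\lceil16/\varepsilon^2\rceil$. Draw $\mathbf r$, and then draw $k$ independent explanations from $\Pr(\mathbf M\mid\mathbf r)$. Let $\operatorname{vote}(\mathbf R)$ be the expected relative frequency of the most frequent explanation in this sample.

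If $\hat p$ is the empirical distribution of $k$ samples from any distribution $p'$, then
$$\mathbb E\max_{\mathbf m}|\hat p(\mathbf m)-p'(\mathbf m)|\le\Big(\sum_{\mathbf m}\operatorname{Var}\hat p(\mathbf m)\Big)^{1/2}\le k^{-1/2}.$$
Consequently,
$$|\operatorname{vote}(\mathbf R)-\operatorname{acc}(\mathbf R)|\le\varepsilon/4. \tag{4}$$

Put $L=\lceil2\log n\rceil$. A probability vector $u$ on the values of $Z_t$ has a *centre* $o$ and an *offset* $\xi$, defined coordinatewise.

- If $u(z)\le2^{-L}$, then $o(z)=\xi_z=0$.
- If $2^{-j-1}<u(z)\le2^{-j}$ with $0\le j<L$, then $o(z)=3\cdot2^{-j-2}$ and $\xi_z=u(z)/o(z)-1$.

Thus $|\xi_z|\le1/3$ and $\sum_zo(z)\le3/2$. For each possible centre $o$, and each vector $\lambda$ of exponents in $\{0,\dots,L-1\}$, define the *feature*
$$\varphi_{o,\lambda}(u)=\begin{cases}\prod_z(3\xi_z/2)^{\lambda_z}&\text{if $u$ has centre $o$,}\\0&\text{otherwise.}\end{cases}$$
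There are at most $(L+1)^{2D}$ features, all with values in $[-1,1]$.

Let $\mathbf X$ be a set of candidates inside $t$. For a value $\mathbf x$, put $u_{\mathbf x}(z)=\Pr(Z_t=z\mid\mathbf x)$. Given a tuple $\mathbf z=(z_1,\dots,z_k)$, draw $k$ independent assignments to the explanation variables inside $t$, the $i$th conditioned on $\mathbf x$ and $Z_t=z_i$. Their *pattern* is the partition of $\{1,\dots,k\}$ that records which assignments are equal.

Let $\omega_{\mathbf x}(\mathbf z,\tau)$ be the probability that the pattern is $\tau$. Set it to zero if some $u_{\mathbf x}(z_i)=0$. The *signature* of $\mathbf X$ at $t$ is the vector
$$\Big(\mathbb E_{\mathbf x}\big[\omega_{\mathbf x}(\mathbf z,\tau)\,\varphi(u_{\mathbf x})\big]\Big)_{\mathbf z,\tau,\varphi}.$$
It has $O(L^{2D})$ coordinates.

**Lemma 5.1.** *Let $\mathbf X,\mathbf X'$ be sets of candidates inside $t$ whose signatures differ by at most $3\cdot2^{-L}$ in every coordinate. For every set $\mathbf Y$ of candidates outside $t$,*
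$$|\operatorname{vote}(\mathbf X\cup\mathbf Y)-\operatorname{vote}(\mathbf X'\cup\mathbf Y)|=O(L^{2D}2^{-L}).$$

*Proof.* Put $b_{\mathbf y}(z)=\Pr(\mathbf y\mid Z_t=z)$, so that $\sum_{\mathbf y}b_{\mathbf y}(z)=1$. Conditional independence gives
$$\Pr(\mathbf y\mid\mathbf x)=\langle u_{\mathbf x},b_{\mathbf y}\rangle,\qquad\Pr(Z_t=z\mid\mathbf x,\mathbf y)=\frac{u_{\mathbf x}(z)b_{\mathbf y}(z)}{\langle u_{\mathbf x},b_{\mathbf y}\rangle}.$$

To draw the $i$th explanation given $(\mathbf x,\mathbf y)$, first draw a state $z_i$. Then draw the inside part given $(\mathbf x,z_i)$ and, independently, the outside part given $(\mathbf y,z_i)$. Two explanations agree exactly when both parts agree.

Given $\mathbf y$, $\mathbf z$ and the inside pattern $\tau$, the expected largest frequency is therefore a number $a_{\mathbf y}(\mathbf z,\tau)\in[0,1]$ that depends on neither $\mathbf X$ nor $\mathbf x$. We set it to zero if some $b_{\mathbf y}(z_i)=0$. It follows that
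$$\operatorname{vote}(\mathbf X\cup\mathbf Y)=\sum_{\mathbf z,\tau}\mathbb E_{\mathbf x}\big[\omega_{\mathbf x}(\mathbf z,\tau)\,Q_{\mathbf z,\tau}(u_{\mathbf x})\big], \tag{5}$$
where
$$Q_{\mathbf z,\tau}(u)=\sum_{\mathbf y}a_{\mathbf y}(\mathbf z,\tau)\,\frac{\prod_{i=1}^ku(z_i)b_{\mathbf y}(z_i)}{\langle u,b_{\mathbf y}\rangle^{k-1}}.$$
Terms with a zero denominator are read as zero. We approximate each $Q=Q_{\mathbf z,\tau}$ by a linear combination of features.

The fraction belonging to $\mathbf y$ is continuous on the nonnegative orthant. In the interior, its derivative with respect to $u(z)$ has absolute value at most $kb_{\mathbf y}(z)$. Thus $Q$ is $k$-Lipschitz in the $\ell_1$ norm. Replacing $u$ by the vector $o(1+\xi)$, with coordinates $o(z)(1+\xi_z)$, only sets the coordinates of size at most $2^{-L}$ to zero. It changes $Q$ by at most $kD2^{-L}$.

Now fix the centre $o$, and let $\xi$ range over complex vectors with all $|\xi_z|\le2/3$. Terms with $\langle o,b_{\mathbf y}\rangle=0$ vanish identically. For all other terms,
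$$\operatorname{Re}\langle o(1+\xi),b_{\mathbf y}\rangle\ge\tfrac13\langle o,b_{\mathbf y}\rangle,$$
and each factor of the numerator has modulus at most $\frac53\langle o,b_{\mathbf y}\rangle$. Hence $\xi\mapsto Q(o(1+\xi))$ is analytic on a neighbourhood of this polydisc. On the polydisc its modulus is at most
$$\frac{5^k}3\sum_{\mathbf y}\langle o,b_{\mathbf y}\rangle=\frac{5^k}3\sum_zo(z)\le5^k.$$

By Cauchy's estimates, its expansion in the monomials $\prod_z(3\xi_z/2)^{\lambda_z}$ has coefficients of modulus at most $5^k$. An actual offset satisfies $|3\xi_z/2|\le1/2$. The monomials with some $\lambda_z\ge L$ then contribute at most $5^kD2^{D-L}$ in total.

Doing this for every centre shows that, on all probability vectors, $Q$ is within $O(2^{-L})$ of a combination of features with coefficients bounded by $5^k$. These coefficients do not depend on $\mathbf X$. By (5), the vote is within $O(2^{-L})$ of a linear function of the signature with $O(L^{2D})$ bounded coefficients. The same function serves for $\mathbf X$ and $\mathbf X'$, which proves the lemma. $\square$

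### 5.2 The Dynamic Program

The algorithm keeps a list of candidate sets at each node.

```
for each leaf do
    retain the empty set and, if its variable is a candidate, the singleton
for each internal node t, children before parents, do
    form all unions of one retained set from each child
    estimate their signatures at t to within 2^(-L) in every coordinate
    round the estimates down to multiples of 2^(-L)
    retain one set for each pair (size, rounded signature)
estimate the vote of each retained set of size l at the root to within ε/8
output the set with the largest (or the smallest) estimate
```

**Theorem 5.2.** *For fixed $d$, $w$ and $\varepsilon>0$, this algorithm solves MOST RELEVANT VARIABLES and LEAST RELEVANT VARIABLES to additive error $\varepsilon$, with probability at least $2/3$, on networks of cardinality at most $d$ and treewidth at most $w$. Its running time is $2^{O((\log n)^{2D+1})}$. The evidence and the explanation set are unrestricted.*

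*Proof.* Instances of bounded size are solved by enumeration, so assume that $n$ is large. Each node retains at most
$$(n+1)(2^{L+1}+1)^{O(L^{2D})}=2^{O(L^{2D+1})}$$
sets. Since nodes have boundedly many children, a bound of the same form holds for the number of unions considered.

Each signature coordinate is the mean of a variable in $[-1,1]$ that can be sampled in polynomial time. Draw $\mathbf x$, compute $u_{\mathbf x}$, and draw the $k$ inside assignments. Return $\varphi(u_{\mathbf x})$ if their pattern is $\tau$. Return zero if it is not, or if some $u_{\mathbf x}(z_i)=0$. Votes can be sampled directly from their definition.

By Hoeffding's inequality, polynomially many fresh samples give each estimate the required precision, except with probability $2^{-n}$. By a union bound, all estimates are accurate with probability at least $2/3$. This also gives the stated running time.

Assume that all estimates are accurate. Start with an optimal set, and modify it while visiting the internal nodes, children before parents. When we reach $t$, the part of the current set inside $t$ is a union of sets retained at the children. Replace that part by the set retained at $t$ with the same size and rounded signature.

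The true signatures of the two parts differ by at most $3\cdot2^{-L}$ in every coordinate, so Lemma 5.1 applies. All replacements together change the vote by
$$O(nL^{2D}2^{-L})\le\varepsilon/4.$$
The final set has size $l$ and is retained at the root.

Choosing by estimated votes loses at most another $\varepsilon/4$. Applying (4) to the optimum and to the output loses at most $\varepsilon/2$. The total error is at most $\varepsilon$. $\square$

Table 1 summarizes the results, which hold for both problems.

| Networks | Lower bound | Randomized upper bound |
|---|---|---|
| Fixed cardinality $d$ and treewidth $w$, with $d^w$ large | $2^{(\log n)^{\Omega(d^w)}}$ under ETH | $2^{O((\log n)^{2d^w+1})}$ |
| Trees of depth three or hidden Markov models, with large fixed $d$ | $2^{(\log n)^{\Omega(d)}}$ under ETH | $2^{O((\log n)^{2d+1})}$ |
| The same, with cardinality $O(\log n)$ | NP-hard | |
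| Binary, with treewidth $\log\log n+O(1)$ | NP-hard | |

*Table 1: Complexity of approximation to a fixed additive error below $1/2$.*

## 6 Conclusion

In networks of bounded treewidth and cardinality, inference is easy, and the relevance of a given set can be estimated by sampling. Choosing the set is harder. Under the randomized ETH, and for sufficiently large $d^w$, its complexity at any fixed additive error below $1/2$ is
$$2^{(\log n)^{\Theta(d^w)}}.$$
The approximation problem is therefore not polynomial. Neither is it NP-hard, unless NP has randomized quasi-polynomial algorithms.

For the question raised in [14], this means that bounded treewidth and cardinality do not suffice to make the identification of relevant or irrelevant variables tractable, even roughly. A polynomial-time account of this step needs further assumptions.

Our construction suggests where to look for them. It uses very small probabilities, hidden variables that are not candidates, and a set that is chosen before any value is seen. We have not determined the complexity for very small $d^w$, such as binary trees, or for adaptive choices. We also leave open whether polynomial time suffices when the size constraint may be violated by a factor that depends on $d^w$.
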